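\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ave}{ave}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lp}[1]{\|#1\|_{L_p}}

\begin{document}

\title{\Large\bfseries Minimax Tracking of a Drifting Autoregressive Parameter near the Boundary of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much stability is needed to track the coefficients of a Gaussian autoregression of order $d\ge2$. The coefficients form a predictable process that is H\"older of exponent $\beta\le1$ in $p$-th mean, and at each time all characteristic roots have modulus at most $1-\eps$. Uniformly in $0\le\eps\le1/2$, the minimax $L_p$ error after $n$ observations is of order
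\[
n^{-\beta/(2\beta+1)}+\kappa\log^{1/p}(e/\kappa),\qquad \kappa=\min\{1,\,n^{-\beta}\eps^{-d-\beta}\}.
\]
Consistent tracking is therefore possible if and only if $\eps\, n^{\beta/(d+\beta)}\to\infty$. For nonrandom H\"older coefficients the critical margin has the same order, and increasing $\eps$ by a constant factor across it takes the error from a constant to a negative power of $n$. In order one, by contrast, Belitser and Serra observed that no stability is needed.
\end{abstract}

{\bf Keywords:} minimax lower bound; parametric resonance; predictable drifting parameter; stability margin; time-varying autoregression; tracking.

\section{Introduction}

Autoregressions with slowly changing coefficients are a standard model for nonstationary signals. Error bounds for tracking their coefficients usually rest on two assumptions. The coefficients must not move too fast, and at each time the characteristic roots must lie in a disc of fixed radius $\rho<1$. The first assumption is plainly necessary. This paper asks how far the second can be weakened.

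Belitser and Serra \cite{BS} developed a general theory for tracking a parameter that may depend on the past of the series. When the parameter is H\"older of exponent $\beta\le1$ in $p$-th mean, they obtain the $L_p$ error $n^{-\beta/(2\beta+1)}$ up to a logarithmic factor. They point out that for autoregressions of order one a bounded coefficient is enough, so that stability plays no role. For order $d\ge2$ they outline an argument that uses a fixed $\rho<1$.

There are reasons to hope that this restriction is only technical. For constant coefficients, least squares is consistent wherever the roots lie \cite{LW}, and its finite sample guarantees survive up to the unit circle \cite{Sim}. For a drifting coefficient of order one, inference is available uniformly over stationary and unit root regimes \cite{AL}. For drifting coefficients of higher order, Moulines, Priouret and Roueff \cite{MPR} proved that $n^{-\beta/(2\beta+1)}$ is the minimax rate when the coefficients are nonrandom and $\rho$ is fixed; see also \cite{Bel,GRS}. Later general tracking bounds, such as \cite{CDH,ZJG}, assume a given curvature or excitation constant. We know of no earlier result on how the minimax error depends on the margin $\eps=1-\rho$ when $d\ge2$.

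We find this dependence, up to constant factors, for Gaussian noise and the drift class of \cite{BS}. There are three regimes: the classical rate, a slower rate, and inconsistency. For Lipschitz drift and $d=2$, for example, the rate $n^{-1/3}$ persists down to $\eps\asymp n^{-2/9}(\log n)^{1/(3p)}$ and no further, and consistency is lost at $\eps\asymp n^{-1/3}$. For every $d\ge2$, a small enough positive margin rules out consistency even for nonrandom coefficients, although each frozen model is stable.

Informally, the reason is as follows. When all roots are close to $1$, an oscillation of the coefficients with amplitude $\eps^d$ and period $1/\eps$ can make the series grow exponentially. Once the series is huge, exponentially small changes of the coefficients outweigh the innovations. They can then mask the motion of a root that does not dominate the dynamics. In order one there is no such root.

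The deterministic side of this picture is classical. The exponent $1/(d+1)$ for Lipschitz coefficients appears in the freezing method for linear differential equations \cite{Vin}, and resonance near a double root with H\"older coefficients underlies the counterexamples of \cite{CJS}. Our tracker uses predictable weights in the spirit of the decorrelation of \cite{DMST} and the reverse replay of \cite{KNJN}. The new steps are the passage from resonance to statistical indistinguishability and a tracker that matches the resulting lower bound, including its logarithm.

Section~\ref{sec:prelim} introduces the model. Section~\ref{sec:main} states the two theorems and proves the lower bounds. The tracker and the upper bounds are in Section~\ref{sec:tracker}, and the lemmas are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

Fix $d\ge2$, $\beta\in(0,1]$, $p\in[1,\infty)$ and $L>0$. The letters $c,C$ denote positive constants that depend at most on these four numbers and may change between occurrences. The sample size $n$ always exceeds such a constant. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\Lp{Y}=(\EE\|Y\|^p)^{1/p}$, $\bm I$ for the identity matrix, and $e_1,\dots,e_d$ for the standard basis.

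We observe
\begin{equation}
\label{model}
X_k=\theta_k^T\Phi_k+\xi_k,\qquad \Phi_k=(X_{k-1},\dots,X_{k-d})^T,\qquad k=1,\dots,n,
\end{equation}
where $X_k=0$ for $k\le0$ and the $\xi_k$ are independent standard normal variables. The parameter is predictable: $\theta_k$ is a measurable function of $X_1,\dots,X_{k-1}$.

For $\vartheta\in\mathbb R^d$ let $\chi_\vartheta(z)=z^d-\sum_{i=1}^d\vartheta_iz^{d-i}$, and let $\Theta(\rho)$ be the set of $\vartheta$ for which all roots of $\chi_\vartheta$ have modulus at most $\rho$. For $0\le\eps\le1/2$ we make the following assumptions on stability and variation. Up to equivalence of norms, they are those of Sections 6.4 and 5.3 of \cite{BS}.
\begin{itemize}
\item[(S)] $\theta_k\in\Theta(1-\eps)$ almost surely, for all $k$.
\item[(V)] $\Lp{\theta_k-\theta_j}\le L(|k-j|/n)^\beta$ for all $j,k$.
\end{itemize}
We also consider the stronger condition
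\begin{itemize}
\item[(V$'$)] $\|\theta_k-\theta_j\|\le L(|k-j|/n)^\beta$ almost surely, for all $j,k$.
\end{itemize}
The minimax error is
\[
R_n(\eps)=\inf_{\hat\theta}\,\sup_\theta\,\Lp{\hat\theta-\theta_n},
\]
where $\hat\theta$ ranges over all functions of $X_1,\dots,X_n$ and $\theta$ over all predictable sequences satisfying (S) and (V). Define $R_n'(\eps)$ in the same way under (S) and (V$'$), and $R_n''(\eps)$ by restricting further to nonrandom sequences. Then $R_n''\le R_n'\le R_n$, and all three are nonincreasing in $\eps$. Put
\[
\delta_n=n^{-\beta/(2\beta+1)},\qquad \kappa=\min\{1,n^{-\beta}\eps^{-d-\beta}\},\qquad r_n=\delta_n+\kappa\log^{1/p}(e/\kappa),
\]
with $\kappa=1$ if $\eps=0$.

Let $\bm C(\vartheta)$ be the companion matrix with first row $\vartheta^T$, so that $\Phi_{k+1}=\bm C(\theta_k)\Phi_k+e_1\xi_k$. Its Schur triangular form gives, for $\vartheta\in\Theta(1-\eps)$, $\eps>0$ and $l\ge0$,
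\begin{equation}
\label{powers}
\|\bm C(\vartheta)^l\|\le C(1+l)^{d-1}(1-\eps)^l\le C\eps^{1-d}e^{-\eps l/2}.
\end{equation}
Finally, $\Pi$ denotes the projection onto the ball $\{\|\vartheta\|\le2^d\}$, which contains $\Theta(1)$.

\section{Main results}
\label{sec:main}

Both lower bounds rest on the next lemma. It provides two priors on nonrandom parameter sequences that end far apart and yet generate similar data.

\begin{lemma}
\label{lem:blind}
There are $c_0,\eps_0\in(0,1)$ with the following property. Let $0<\eps\le\eps_0$, $\eps^{-2}\le t\le n/2$ and $0<\Delta\le1/2$. For $i=0,1$ there are a nonrandom sequence $b^i$ and a random sequence $\theta^i$, independent of the noise, such that:
\begin{itemize}
\item[(a)] Every realization satisfies $\theta^i_k\in\Theta(1-\eps)$ and $\|\theta_k^i-b_k^i\|\le e^{-c_0\sqrt t}\le1/8$. For $k\le n-t$ we have $\theta^i_k=b^i_k=a_0$, where $a_0$ depends only on $d$ and $\eps$.
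\item[(b)] $\|b_k^i-b_j^i\|\le C(\eps^{d+\beta}+\Delta t^{-\beta})|k-j|^\beta$, the sequence $b^i_k$ is constant for $k\ge n-c_0t$, and $\|b_n^0-b_n^1\|\ge\Delta$.
\item[(c)] For $|x|\le1$, the two laws of $(X_1,\dots,X_n)$ given $X_1=x$, with $\theta^0$ or $\theta^1$ integrated out, are at total variation distance at most $1/2$.
\end{itemize}
\end{lemma}

If $i$ is chosen by a fair coin, the usual two-point argument gives, for every estimator and all $|x|\le1$,
\begin{equation}
\label{twopoint}
\mathbb P\big(\|\hat\theta-\theta_n^i\|\ge\Delta/2-e^{-c_0\sqrt t}\ \big|\ X_1=x\big)\ge1/4.
\end{equation}

\begin{theorem}
\label{thm:main}
In model \eqref{model} with $d\ge2$, for all large $n$ and all $0\le\eps\le1/2$,
\[
c\,r_n\le R_n(\eps)\le C\,r_n.
\]
\end{theorem}

\begin{remark}
Let $\eps=\eps_n$. Then $R_n(\eps_n)\to0$ if and only if $\eps_nn^{\beta/(d+\beta)}\to\infty$. The classical rate $R_n(\eps_n)=O(\delta_n)$ holds if and only if $\eps_n^{d+\beta}$ is at least a constant multiple of $n^{-2\beta^2/(2\beta+1)}(\log n)^{1/p}$.
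\end{remark}

\begin{proof}[Proof of the lower bound]
Compare $\theta\equiv0$ with $\theta_k=Ln^{-\beta}(k-n+h)_+^\beta e_1$, where $h=\lfloor c\delta_n^{-2}\rfloor$. Both sequences are admissible. For small $c$, the Kullback--Leibler divergence, computed under $\theta\equiv0$, is at most $L^2n^{-2\beta}h^{2\beta+1}/2\le1/2$. Hence $R_n(\eps)\ge c\delta_n$, as in \cite{MPR}.

We turn to the second term of $r_n$. If $\eps>\eps_0$, then $\kappa\le Cn^{-\beta}$ and this term is negligible. If $\kappa$ exceeds a small constant $\kappa_0$, increase $\eps$ until $\kappa=\kappa_0$. This shrinks the class and changes $r_n$ by a bounded factor. So assume $\eps\le\eps_0$ and $\kappa\le\kappa_0$.

Put $t_0=\eps^{-1-d/\beta}=n\kappa^{1/\beta}$ and $t_s=(2/c_0)^st_0$. Let $S$ be the largest integer with $t_S\le n/2$, so that $S\asymp\log(e/\kappa)$. For $s=1,\dots,S$ apply Lemma~\ref{lem:blind} with $t=t_s$ and $\Delta=1/2$, obtaining $b^{i,s}$ and $\theta^{i,s}$. For a small constant $c_1$ we can choose disjoint sets $A_1,\dots,A_S\subset[-1,1]$, each of standard normal measure $\gamma=c_1\kappa^p$. Given $i$ and realizations of the $\theta^{i,s}$, define
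\[
\theta_k=\theta_k^{i,s}\ \text{ if }X_1\in A_s,\qquad \theta_k=a_0\ \text{ if }X_1\notin\textstyle\bigcup_sA_s.
\]
Since $\theta_1=a_0$ in every case, this sequence is predictable. It satisfies (S), and $X_1=\xi_1$.

To check (V), fix $j<k$ and put $x=(k-j)/t_0$. The sequence $b^{i,s}$ changes only within $[n-t_s,n-2t_{s-1}]$, and $\|b_k^{i,s}-b_j^{i,s}\|\le C\min\{1,x^\beta\}$. The gap between the intervals numbered $s$ and $s+1$ has length $t_s\ge2^st_0$. Thus $[j,k]$ meets at most $1+\log_2(1+x)$ of them, and
\[
\EE\|\theta_k-\theta_j\|^p\le C\gamma\Big[\big(1+\log_2(1+x)\big)\min\{1,x^{\beta p}\}+\sum_se^{-pc_0\sqrt{t_s}}\Big]\le C\gamma x^{\beta p}.
\]
The last expression equals $Cc_1((k-j)/n)^{\beta p}$, so (V) holds for small $c_1$.

Now draw $i$ and the $\theta^{i,s}$ at random. By \eqref{twopoint}, the Bayes risk for the loss $\|\hat\theta-\theta_n\|^p$ is at least $S\gamma8^{-p}/4\ge c\kappa^p\log(e/\kappa)$.
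\end{proof}

This proof uses rare bursts of faster variation, which (V) permits. The next theorem shows that the critical margin has the same order without them.

\begin{theorem}
\label{thm:sure}
In model \eqref{model} with $d\ge2$, put $\eps_n^*=n^{-\beta/(d+\beta)}$. For all large $n$,
\begin{align*}
R_n'(\eps)\ge R_n''(\eps)&\ge c &&\text{if }0\le\eps\le c\,\eps_n^*,\\
R_n''(\eps)\le R_n'(\eps)&\le C\sqrt{\eps_n^*}\,\log n&&\text{if }C\eps_n^*\le\eps\le1/2.
\end{align*}
\end{theorem}

\begin{proof}[Proof of the lower bound]
By monotonicity, take $\eps=c\eps_n^*$. Apply Lemma~\ref{lem:blind} with $t=n/2$ and a constant $\Delta$. If $c$ and $\Delta$ are small, then
\[
C(\eps^{d+\beta}+\Delta t^{-\beta})+2e^{-c_0\sqrt t}\le Ln^{-\beta}.
\]
Every realization of $\theta^0$ or $\theta^1$ is then a nonrandom sequence satisfying (S) and (V$'$). The claim follows from \eqref{twopoint}, since $\mathbb P(|X_1|\le1)>1/2$.
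\end{proof}

\begin{remark}
We do not claim that the upper bound in Theorem~\ref{thm:sure} is the exact rate. By Theorem~\ref{thm:main} and its proof, $R_n'$ and $R_n''$ are of order $\delta_n$ whenever $R_n$ is. Their exact order between that range and the critical margin remains open.
\end{remark}

\begin{remark}
\label{rem:moments}
Section 6.4 of \cite{BS} states that every sequence in $\Theta(\rho)$ gives an exponentially stable system. A restriction on the variation is needed for this, and (V) is not enough. Indeed, for a fixed $\eps\le\eps_0$ and $X_1\in A_S$, the series constructed above typically reaches size $e^{c\eps n}$, while $A_S$ has probability of order $n^{-\beta p}$. The upper bound therefore cannot be based on moments of $X_k$.
\end{remark}

\section{Construction of the tracker}
\label{sec:tracker}

We may assume that
\begin{equation}
\label{range}
\delta_n/\log n\le\kappa\le\kappa_0
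\end{equation}
for a small constant $\kappa_0$. For larger $\kappa$, the estimator $0$ attains the bound of Theorem~\ref{thm:main}. For smaller $\kappa$, decrease $\eps$ until $\kappa=\delta_n/\log n$. This enlarges the class and leaves $r_n\asymp\delta_n$.

Under \eqref{range} we have $n^{-1}\le\eps\le n^{-c}$, so positive powers of $\eps$ absorb all powers of $\log n$. ``With high probability'' will mean with probability at least $1-Cn^{-p}$, uniformly over the class. The exceptional event contributes at most $C/n\le C\kappa$ to the $L_p$ norm of a bounded variable.

Put
\[
\tau=\eps^{\beta/16},\qquad T=\eps^{1/2-d}\log n.
\]
Let $\ell$, $m$ and $H$ be the smallest powers of two that are at least
\[
\eps^{-1},\qquad \eps^{-1}\tau^{-3},\qquad n\max\{\delta_n,\kappa\}^{1/\beta},
\]
respectively. Then $\max\{\delta_n^{-2},\eps^{-3}\}\le H\le n/2$. Fix a constant $K$ such that $K+2$ is a power of two and $\tau^KT\le1/n$.

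The tracker works on the window $(n-H,n]$. We partition this window into \emph{blocks} of length $\ell$, and also into \emph{batches} of length $(K+2)m$. For an interval $I$ of indices put $\bm G_I=\sum_{k\in I}\Phi_k\Phi_k^T$. Call $I$ \emph{quiet} if $\|\Phi_k\|\le T$ for all $k\in I$.

\medskip
\emph{Step 1.} On each block $I$ compute $\hat\theta_I=\Pi\big(\bm G_I^{-1}\sum_{k\in I}\Phi_kX_k\big)$, or $0$ if $\bm G_I$ is singular. The pilot estimate $\tilde\theta$ is the average of the $\hat\theta_I$.

\emph{Step 2.} Cut each batch $I$ into consecutive segments $I_{-1},I_0,\dots,I_K$ of length $m$, and write $\bm G_i=\bm G_{I_i}$. For $1\le i\le K$ and $k\in I_i$ put
\[
\bm E_i=\bm I-\bm G_0^{-1/2}\bm G_i\bm G_0^{-1/2},\qquad
w_k=\bm G_0^{-1/2}\bm E_1\cdots\bm E_{i-1}\bm G_0^{-1/2}\Phi_k.
\]
Set $w_k=0$ on $I_{-1}\cup I_0$, and on all of $I$ if $\bm G_0$ is singular. The batch is \emph{accepted} if it is quiet, $\bm G_0\succeq4^{-d-1}m\bm I$, and $\|\bm E_i\|\le\tau$ for all $i$. Put $\check\theta_I=\sum_{k\in I}w_kX_k$ if the batch is accepted, and $\check\theta_I=\tilde\theta$ otherwise.

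\emph{Step 3.} Average the $\check\theta_I$ over all batches and apply $\Pi$. The result is $\hat\theta$.

\medskip
Averaging does not remove the bias of least squares on short blocks. Step 2 avoids this bias because its weights are predictable.

Let $F$ be the fraction of blocks that are not quiet, and $f$ the fraction of batches that are not accepted. Let $\bar\theta_I$ be the mean of $\theta_k$ over $I$, and put $\omega_I^2=|I|^{-1}\sum_{k\in I}\|\theta_k-\bar\theta_I\|^2$. The next three lemmas assume (S), (V) and \eqref{range}.

\begin{lemma}
\label{lem:size}
We have $\Lp F\le C\kappa\log^{1/p}(e/\kappa)$. Under {\rm(V$'$)}, if $\kappa_0$ is small enough, then $F=0$ with high probability.
\end{lemma}

\begin{lemma}
\label{lem:ls}
Every block and every batch $I$ satisfies $\Lp{T\omega_I}\le C\kappa$. With high probability, every quiet block satisfies
\[
\|\hat\theta_I-\bar\theta_I\|\le C\big(\sqrt{\eps\log n}+T\omega_I\big).
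\]
\end{lemma}

\begin{lemma}
\label{lem:accept}
We have $\Lp f\le C\kappa\tau^{-6}$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By (V), the variable $D=H^{-1}\sum_{k>n-H}\|\theta_k-\theta_n\|$ satisfies $\Lp D\le L(H/n)^\beta\le Cr_n$. Lemmas~\ref{lem:size} and \ref{lem:ls} give, with high probability,
\begin{equation}
\label{pilot}
\|\tilde\theta-\theta_n\|\le C\sqrt{\eps\log n}+Y,\qquad\Lp Y\le Cr_n,
\end{equation}
where $Y=D+CF+C\ave_{\rm blocks}T\omega_I$.

On an accepted batch, $\sum_{k\in I_i}\|\bm G_0^{-1/2}\Phi_k\|^2=\tr(\bm I-\bm E_i)\le2d$. Therefore
\begin{equation}
\label{weights}
\sum_{k\in I}\|w_k\|^2\le C_1/m,\qquad C_1=2dK4^{d+1}.
\end{equation}
Moreover, by telescoping,
\[
\sum_{k\in I}w_k\Phi_k^T=\bm I-\bm G_0^{-1/2}\bm E_1\cdots\bm E_K\bm G_0^{1/2},
\]
and the subtracted matrix has norm at most $C\tau^KT\le C/n$. Substitute $X_k=\Phi_k^T\bar\theta_I+\Phi_k^T(\theta_k-\bar\theta_I)+\xi_k$. The Cauchy--Schwarz inequality and \eqref{weights} give
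\begin{equation}
\label{batch}
\Big\|\check\theta_I-\bar\theta_I-\sum_{k\in I}w_k\xi_k\Big\|\le C(T\omega_I+1/n).
\end{equation}

Acceptance is not a predictable event, so we define on every batch
\[
N_I=\sum_{k\in I}w_k\xi_k\,\mathbb I\Big\{\sum_{j\in I,\,j\le k}\|w_j\|^2\le C_1/m\Big\}.
\]
On accepted batches this is the noise term in \eqref{batch}. Its weights are predictable, and their squares sum to at most $C_1/m$. By the Gaussian exponential martingale, the coordinates of $N_I$ are sub-Gaussian with variance parameter $C/m$, and those of $\ave_{\rm batches}N_I$ are sub-Gaussian with parameter $C/H$. Thus $\Lp{\ave_{\rm batches}N_I}\le C\delta_n$, and $\max_I\|N_I\|\le C\sqrt{\eps\log n}$ with high probability.

Add and subtract $N_I$ on the rejected batches. By \eqref{pilot} and \eqref{batch}, with high probability,
\[
\|\hat\theta-\theta_n\|\le\|\ave_{\rm batches}N_I\|+C\ave_{\rm batches}T\omega_I+\frac Cn+D+Y+Cf\sqrt{\eps\log n}.
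\]
By Lemma~\ref{lem:accept}, the last term has $L_p$ norm at most $C\kappa\eps^{1/8}\sqrt{\log n}\le C\kappa$. Each other term has $L_p$ norm at most $Cr_n$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sure}]
By monotonicity, take $\eps=C\eps_n^*$ with $\kappa=\kappa_0$. Use $\hat\theta_I$ for the last block $I$, which is quiet with high probability by Lemma~\ref{lem:size}. Under (V$'$), both $\omega_I$ and $\|\bar\theta_I-\theta_n\|$ are at most $L(\ell/n)^\beta\le C\eps^d$. Lemma~\ref{lem:ls} now bounds the error by $C\sqrt\eps\log n$.
\end{proof}

\section{Proofs of the lemmas}
\label{sec:proofs}

We begin with the deterministic resonance needed for Lemma~\ref{lem:blind}.

\begin{lemma}
\label{lem:res}
For all small $\eps>0$ there are an integer $N\asymp1/\eps$ and vectors $a_k\in\Theta(1-2\eps)$, $k\in\mathbb Z$, with the following properties. The constants depend only on $d$.
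\begin{itemize}
\item[(i)] $\|a_k-a_j\|\le C\eps^d\min\{1,\eps|k-j|\}$. We have $a_{k-N}=a_k$ for $k\le0$, and $a_k$ equals a fixed vector $a_*$ for $k\ge N$. A product of at most $N$ consecutive matrices $\bm C(a_k)$ has norm at most $C\eps^{1-d}$.
\item[(ii)] The matrix $\bm M=\bm C(a_{-1})\cdots\bm C(a_{-N})$ has a real eigenvalue $\Lambda$ with $|\Lambda|\ge1+c$. It has real right and left eigenvectors $v,u$ for $\Lambda$ with $u^Tv=1$, $\|v\|\le C$ and $\sup_{j\ge0}\|\bm M^j(\bm I-vu^T)\|\le C\eps^{1-d}$.
\item[(iii)] The polynomial $\chi_{a_*}$ has a real root $\mu\ge1-C\eps$ such that
\[
\|\bm C(a_{k-1})\cdots\bm C(a_0)v\|\ge c\,\eps^{d-1}e^{c\eps k}\mu^k,\qquad k\ge N.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{A differential equation.} Let $P_0(s)=(s^2+1)(s+4d)^{d-2}$, let $\eta>0$ be small, and put $\alpha=\eta/|P_0'(\mathrm i)|$. The argument of $P_0'(\mathrm i)=2\mathrm i(4d+\mathrm i)^{d-2}$ is within $1/4$ of $\pi/2$. For $|q|\le\eta$, the roots of $P_0+q$ are $\pm\mathrm i-q/P_0'(\pm\mathrm i)+O(\eta^2)$ and $d-2$ numbers near $-4d$. Their real parts are therefore at most $0.3\alpha$.

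With $y=(x,x',\dots,x^{(d-1)})^T$, the equation $P_0(d/dt)x+q(t)x=0$ reads $y'=(\bm A_0-q(t)e_de_1^T)y$. For $q(t)=\eta\cos2t$, its transition matrix over $[0,\pi]$ is
\[
e^{\pi\bm A_0}\Big(\bm I-\eta\int_0^\pi\cos(2t)\,e^{-t\bm A_0}e_de_1^Te^{t\bm A_0}\,dt\Big)+O(\eta^2).
\]
The matrix $e^{\pi\bm A_0}$ has the semisimple double eigenvalue $-1$, and any other eigenvalues equal $e^{-4d\pi}$. The eigenvectors $v_\pm$ of $\bm A_0$ for $\pm\mathrm i$, normalized by $e_1^Tv_\pm=1$, have dual left eigenvectors with last coordinate $1/P_0'(\pm\mathrm i)$. The compression of the integral to their span thus has zero diagonal and off-diagonal entries $\pi/(2P_0'(\pm\mathrm i))$.

To first order, a semisimple eigenvalue splits according to the eigenvalues of the compressed perturbation \cite[Chapter II]{Kato}. So $-1$ splits into $-(1\pm\pi\alpha/2)+o(\eta)$. These two eigenvalues have different moduli and are therefore real.

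Replace $P_0$ by $P(s)=P_0(s+0.4\alpha)$, with system matrix $\bm A$. This multiplies the scalar solutions by $e^{-0.4\alpha t}$. Fix $\eta$ small. The transition matrix over a period then has one simple real eigenvalue of modulus greater than one, and all its other eigenvalues have modulus less than one.

\emph{Ending the oscillation.} Put $q_*=0$ if $d\ge3$, and $q_*=-1-(0.3\alpha)^2$ if $d=2$. For all $q$ in the convex hull of $\{-\eta,\eta,q_*\}$, the roots of $P+q$ have real part at most $-0.1\alpha$. Also, $P+q_*$ has a root $s_1$ and a real root $s_2<\operatorname{Re}s_1$. These are $\mathrm i-0.4\alpha$ and $-4d-0.4\alpha$ if $d\ge3$, and $-0.1\alpha$ and $-0.7\alpha$ if $d=2$.

Let $w$ be the left eigenvector of $\bm A-q_*e_de_1^T$ for $s_1$ with $w^Te_d=1$. Let $y$ be the solution that starts at the expanding eigenvector. Since
\[
(w^Ty)'=s_1w^Ty-(\eta\cos2t-q_*)x
\]
and $x\not\equiv0$, the function $w^Ty$ does not vanish identically. Shift time so that $w^Ty(0)\ne0$. Keep $q$ periodic on $(-\infty,0]$, let it move linearly to $q_*$ on a short interval $[0,\varsigma]$, and keep it at $q_*$ afterwards. For small $\varsigma$, the continued solution has $w^Ty(\varsigma)\ne0$, and hence $w^Ty(\pi)\neq0$. The function $q$ is bounded and Lipschitz.

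\emph{Discretization.} Put $N=\lfloor\pi\alpha/(40\eps)\rfloor$ and $h=\pi/N$, and define $a_k$ by
\[
\chi_{a_k}(z)=h^d\big[P\big((z-1)/h\big)+q(kh)\big].
\]
Its roots are $1+hs$, where $s$ is a root of $P+q(kh)$. For small $\eps$, their moduli are at most $1-\alpha h/20\le1-2\eps$. Also, $\|a_k-a_j\|=h^d|q(kh)-q(jh)|$.

Let $x_k=a_k^T\phi_k$ with $\phi_k=(x_{k-1},\dots,x_{k-d})^T$. Collect the forward differences of $x$ at $k-d$ of orders $j=0,\dots,d-1$, each divided by $h^j$, in a vector $y_k$. Then $y_k=\bm D\phi_k$ with $\|\bm D\|\le Ch^{1-d}$ and $\|\bm D^{-1}\|\le C$, and
\[
y_{k+1}=\big(\bm I+h(\bm A-q(kh)e_de_1^T)\big)y_k.
\]
This is Euler's scheme for the differential equation. Products of at most $N$ of its matrices are bounded, which completes (i).

As $h\to0$, the matrix $\bm D\bm M\bm D^{-1}$ converges to the transition matrix over $[-\pi,0]$. Its expanding eigenvalue and the corresponding spectral projection converge too. The powers of its remaining part are uniformly bounded, by Cauchy's formula on a fixed circle of radius less than one. This gives (ii), with $\bm Dv$ a unit vector.

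Starting from $y_0=\bm Dv$, convergence of the scheme gives $|w^Ty_N|\ge c$. For $k\ge N$ we have $w^Ty_{k+1}=(1+hs_1)w^Ty_k$. With $\mu=1+hs_2$, the inequality $1\ge|1+hs_1|\ge\mu e^{c\eps}$ now yields (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
We use the objects of Lemma~\ref{lem:res}. Note that $1/\eps\le\sqrt t\le\eps t$. For small $\eps_0$, factors $t^C$ are therefore negligible against $e^{c\eps t}$.

\emph{The sequences $b^i$.} Let $c_2\le1/6$ be a small constant, and put
\[
J=\lfloor t/(2N)\rfloor,\qquad l=\lfloor c_2t\rfloor,\qquad n_0=n-3l,\qquad n_1=n-2l.
\]
Then $J\ge c\eps t$, $l\ge N$ and $n_0-JN\ge n-t$. Set $b^0_k=a_{\max\{k-n_0,-JN\}}$. This sequence runs through $J$ periods of resonance before time $n_0$ and equals $a_*$ from $n_0+N$ on.

Write $\chi_{a_*}(z)=(z-\mu)\sum_{j=1}^dg_jz^{d-j}$, so that $g_1=1$. Let $\mu_k=\mu$ for $k\le n_1$, let $\mu_k$ decrease linearly to $\mu-\Delta$ at $k=n-l$, and keep it constant afterwards. Set $b_k^1=b_k^0-(\mu-\mu_k)g$. For $k\ge n_0+N$ this replaces one root $\mu$ by $\mu_k$. Hence $b_k^1\in\Theta(1-2\eps)$ and
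\begin{equation}
\label{left}
g^T\bm C(b_k^0)=\mu g^T,\qquad g^T\bm C(b_k^1)=\mu_kg^T,\qquad k\ge n_0+N.
\end{equation}
Property (b) follows from the definitions and Lemma~\ref{lem:res}(i).

We also have
\begin{equation}
\label{prod}
\|\bm C(b_k^i)\cdots\bm C(b_j^i)\|\le t^C,\qquad n_0\le j\le k\le n.
\end{equation}
Up to time $n_0+N$ this is Lemma~\ref{lem:res}(i). Afterwards $\bm C(b_k^i)$ differs from $\bm C(a_*)$ by a bounded multiple of $e_1g^T$. By \eqref{left}, $|g^T\phi_k|$ does not increase along homogeneous solutions. Variation of constants and \eqref{powers} then give \eqref{prod}.

\emph{A common solution.} Let $x^*$ solve $x_k^*=(b_k^0)^T\phi_k^*$ for $k\ge n_0$, where $\phi_k^*=(x_{k-1}^*,\dots,x_{k-d}^*)^T$ and $\phi_{n_0}^*=v$. By \eqref{left}, $|g^T\phi_k^*|\le t^C\mu^{k-n_0}$ for $k\ge n_1$. Lemma~\ref{lem:res}(iii) then gives, for $n_1\le k\le n$,
\[
|g^T\phi_k^*|\le t^Ce^{-c\eps l}\|\phi_k^*\|,\qquad\|\phi_k^*\|\ge t^{-C}e^{-C\eps l}.
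\]
Put $\sigma=|\Lambda|^{-J/2}\le e^{-c\eps t}$. The constants in these three bounds do not depend on $c_2$. Fixing $c_2$ small, we obtain, with a new $c$,
\begin{equation}
\label{tiny}
\sigma+|g^T\phi_k^*|\le e^{-c\eps t}\|\phi_k^*\|,\qquad n_1\le k\le n.
\end{equation}

Let $\zeta_{n_1},\dots,\zeta_n$ be independent and uniform on $[-1,1]$, and independent of the noise. Put $x_k=x_k^*+\sigma\zeta_k$ for $k\ge n_1$ and $x_k=x_k^*$ before, and let $\phi_k=(x_{k-1},\dots,x_{k-d})^T$. Define $\theta_k^i=b_k^i$ for $k<n_1$, and
\[
\theta_k^i=b_k^i+\frac{x_k-(b_k^i)^T\phi_k}{\|\phi_k\|^2}\,\phi_k,\qquad k\ge n_1.
\]
Then $x_k=(\theta_k^i)^T\phi_k$ for all $k\ge n_0$ and both values of $i$.

The numerator above has modulus at most $C\sigma+|g^T\phi_k^*|$, and $\|\phi_k\|\ge\|\phi_k^*\|/2$. So \eqref{tiny} gives $\|\theta_k^i-b_k^i\|\le e^{-c\eps t}$. Since $|\chi_{b_k^i}|\ge\eps^d$ on the circle $|z|=1-\eps$, Rouch\'e's theorem shows that $\theta_k^i\in\Theta(1-\eps)$. This proves (a).

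\emph{The data.} Condition on $X_1=x$. The observations before time $n_1$ depend only on the noise and are the same for both $i$. Put $Z=u^T\Phi_{n_0}$. This variable equals $\Lambda^Ju^T\Phi_{n_0-JN}$ plus an independent Gaussian term. We have $\|u\|\ge c$. The covariance of $\Phi_{n_0-JN}$ is at least $c\bm I$, because its last $d$ innovations enter through a bounded unit triangular matrix. Thus $Z$ is Gaussian with standard deviation at least $c|\Lambda|^J$.

Using also \eqref{powers}, we see that with probability at least $3/4$ the noise satisfies
\begin{equation}
\label{event}
|Z|\ge|\Lambda|^{3J/4},\qquad\|\Phi_{n_0-JN}\|\le t^C,\qquad\max_{n-t\le k\le n}|\xi_k|\le t.
\end{equation}
Fix such a noise sequence and put $\Psi_k=\Phi_k-Z\phi_k$. By Lemma~\ref{lem:res}(i) and (ii), $\Psi_{n_0}=(\bm I-vu^T)\Phi_{n_0}$ has norm at most $t^C$. For $k\ge n_0$,
\[
\Psi_{k+1}=\bm C(b_k^i)\Psi_k+e_1\big(\xi_k+(\theta_k^i-b_k^i)^T\Psi_k\big).
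\]
By \eqref{prod}, $\max_k\|\Psi_k\|\le t^C(1+e^{-c\eps t}\max_k\|\Psi_k\|)$. Hence $\max_k\|\Psi_k\|\le2t^C$ for every value of $\zeta$.

For $k\ge n_1$ we have $X_k=Zx_k^*+Z\sigma\zeta_k+e_1^T\Psi_{k+1}$. Given the earlier $\zeta_j$, this is affine in $\zeta_k$, because $\theta_k^i$ is. So $X_k$ is conditionally uniform on an interval whose endpoints lie within $2t^C$ of $Zx_k^*\pm Z\sigma$. Since $|Z|\sigma\ge|\Lambda|^{J/4}$, its conditional law is within $e^{-c\eps t}$ in total variation of the uniform law with endpoints $Zx_k^*\pm Z\sigma$.

Consequently, given the noise, the law of $(X_{n_1},\dots,X_n)$ is within $te^{-c\eps t}\le1/8$ of a product law that does not depend on $i$. Allowing for the failure of \eqref{event}, we get (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Let $\psi_l(\vartheta)=e_1^T\bm C(\vartheta)^le_1$. We start from the identity of the freezing method, valid pathwise for every $\vartheta$:
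\begin{equation}
\label{freeze}
X_k=\sum_{j=1}^k\psi_{k-j}(\vartheta)\big(\xi_j+(\theta_j-\vartheta)^T\Phi_j\big).
\end{equation}
With high probability,
\begin{equation}
\label{W}
\max_{k\le n}\sup_{\vartheta\in\Theta(1-\eps)}\Big|\sum_{j=1}^k\psi_{k-j}(\vartheta)\xi_j\Big|\le W:=C\eps^{1/2-d}\sqrt{\log n}.
\end{equation}
Indeed, by \eqref{powers} each sum is Gaussian with variance at most $C\eps^{1-2d}$. Also, for $l\le n$ the function $\psi_l$ is $Cn^{2d}$-Lipschitz on $\Theta(1-\eps)$, by telescoping the difference of powers. A union bound over a net of polynomial size proves \eqref{W}. We work on this event.

Number the blocks backwards, continuing beyond the window. Block $b\ge1$ is $(k_{b+1},k_b]$, where $k_b=n-(b-1)\ell$. Define
\begin{align*}
Q_b&=\max\Big\{2W,\ \max_{j\le k_b}e^{-\eps(k_b-j)/4}|X_j|\Big\},\\
V_b&=\sum_{1\le j\le k_b}v_{b,j},\qquad v_{b,j}=C_2\eps^{1-d}e^{-\eps(k_b-j)/4}\|\theta_j-\theta_{k_b}\|,
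\end{align*}
where $C_2$ is a large constant. By (V), $\Lp{V_b}\le C\kappa$.

Fix $b$, and let $y_j$ be the maximum of $Q_{b+1}$ and all $|X_i|$ with $k_{b+1}<i\le j$. Then $\|\Phi_j\|\le Ce^{\eps(k_b-j)/4}y_{j-1}$ for $j\le k_b$. Take $\vartheta=\theta_{k_b}$ in \eqref{freeze}. For $k$ in block $b$, \eqref{powers} and $\eps\ell\le2$ give
\[
|X_k|\le W+\sum_{j\le k}v_{b,j}y_{j-1}.
\]
Gronwall's inequality yields $y_k\le Q_{b+1}e^{V_b}$. Substituting this back,
\[
|X_k|\le\big(\tfrac12+V_be^{V_b}\big)Q_{b+1}\le\tfrac12e^{3V_b}Q_{b+1}.
\]
Since $\eps\ell\ge1$, the numbers $u_b=\log(Q_b/(2W))\ge0$ satisfy
\begin{equation}
\label{queue}
u_b\le(u_{b+1}+3V_b-1/4)_+,
\end{equation}
and $u_b=0$ when $k_b\le0$. A block with $u_b=0$ is quiet, because $CW\le T$. Under (V$'$) we have $V_b\le C\kappa_0\le1/12$ almost surely. Then all $u_b$ vanish, which proves the second claim.

For the first claim, put $B=H/\ell$ and $S_a=\sum_{b\le a}V_b$. From \eqref{queue} we get $u_b\le u_{b+1}+3V_b-\frac14\mathbb I\{u_b>0\}$. Summing this inequality, and separately iterating \eqref{queue}, gives
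\[
BF/4\le u_{B+1}+3S_B,\qquad u_{B+1}\le\max_{a\ge B}\big(3S_a-(a-B)/4\big).
\]
Let $\mathcal G$ be the event that $S_{2^iB}\le2^iB/48$ for all $i\ge1$. Since $S_a$ is constant once $a\ell\ge n$, only $C\log(en/H)\le C\log(e/\kappa)$ values of $i$ matter. Markov's inequality gives $\mathbb P(\mathcal G^c)\le C\kappa^p\log(e/\kappa)$.

On $\mathcal G$, every $a\ge2B$ satisfies $3S_a\le a/8\le(a-B)/4$. Hence $u_{B+1}\le3S_{2B}$ and $F\le24S_{2B}/B$. The last variable has $L_p$ norm at most $C\kappa$, and $F\le1$ always. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
For $l=1,2,4,\dots,|I|$, let $\theta^{(l)}$ be obtained by averaging $\theta$ over the dyadic subintervals of $I$ of length $l$. For $l<|I|$, the difference $\theta^{(l)}-\theta^{(2l)}$ is constant on each of these $|I|/l$ subintervals, and each value has $L_p$ norm at most $L(2l/n)^\beta$. Its root mean square over $I$ is at most $(l/|I|)^{1/2}$ times the sum of the norms of these values. Since $\beta-1/2\le\beta/2$,
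\[
\Lp{\omega_I}\le Cn^{-\beta}|I|^{1/2}\sum_ll^{\beta-1/2}\le Cn^{-\beta}|I|^{(1+\beta)/2}.
\]
For $|I|\le Cm$ this gives $\Lp{T\omega_I}\le C\kappa\eps^{\beta/2}\tau^{-3}\log n\le C\kappa$.

Now let $I$ be a block, and let $I'$ be $I$ without its first $d$ indices. Put $\Xi_k=(\xi_{k-1},\dots,\xi_{k-d})^T$. Since $\ell\ge n^c$, concentration of Gaussian quadratic forms gives $\sum_{k\in I'}\Xi_k\Xi_k^T\succeq(\ell/2)\bm I$ for all blocks, with high probability.

We also use the self-normalized inequality of \cite[Theorem 1]{APS}. For predictable $\Phi_k$ and conditionally standard normal $\xi_k$, it states that with probability at least $1-a$,
\begin{equation}
\label{selfnorm}
\Big\|(\bm I+\bm G_I)^{-1/2}\sum_{k\in I}\Phi_k\xi_k\Big\|^2\le\log\det(\bm I+\bm G_I)+2\log(1/a).
\end{equation}
Take $a=n^{-p-1}$ for each block. On quiet blocks the right side is at most $C\log n$.

Let $I$ be quiet, and put $z_k=(\theta_k-\bar\theta_I)^T\Phi_k$. Then $\sum_{k\in I}z_k^2\le\ell T^2\omega_I^2$. As in \cite{LW}, we apply the autoregressive filter to the regressors themselves:
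\[
\Phi_k-\sum_{j=1}^d(\bar\theta_I)_j\Phi_{k-j}=\Xi_k+(z_{k-1},\dots,z_{k-d})^T,\qquad k\in I'.
\]
For every unit vector $u$, the triangle inequality gives
\[
C(u^T\bm G_Iu)^{1/2}\ge\sqrt{\ell/2}-\sqrt{d\ell}\,T\omega_I.
\]
If $T\omega_I\le1/(2\sqrt d)$, it follows that $\bm G_I\succeq c\ell\bm I\succeq\bm I$. Before projection, the estimation error equals $\bm G_I^{-1}\sum_{k\in I}\Phi_k(\xi_k+z_k)$. By \eqref{selfnorm}, its norm is at most $C\ell^{-1/2}(\sqrt{\log n}+\sqrt\ell\,T\omega_I)$, as required. If $T\omega_I>1/(2\sqrt d)$, the claim holds because $\hat\theta_I$ and $\bar\theta_I$ are bounded.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
Let $I$ be a batch with first index $s$, and condition on $X_1,\dots,X_{s-1}$. This fixes $\bm C=\bm C(\theta_s)$. Put
\[
\bm\Gamma=\sum_{l\ge0}\bm C^le_1(\bm C^le_1)^T,\qquad h_l=\bm\Gamma^{-1/2}\bm C^le_1,
\]
so that $\sum_lh_lh_l^T=\bm I$. The matrix $\bm\Gamma$ is the Toeplitz matrix of the function $|\chi_{\theta_s}|^{-2}\ge4^{-d}$ on the unit circle, and so $\bm\Gamma\succeq4^{-d}\bm I$. For $k\in I$,
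\begin{equation}
\label{decomp}
\bm\Gamma^{-1/2}\Phi_k=\bm\Gamma^{-1/2}\bm C^{k-s}\Phi_s+U_k+\sum_{j=s}^{k-1}h_{k-1-j}(\theta_j-\theta_s)^T\Phi_j,
\end{equation}
where $U_k=\sum_{j=s}^{k-1}h_{k-1-j}\xi_j$.

Fix $i\ge0$ and a unit vector $u$. As a function of the noise, $\big(\sum_{k\in I_i}(u^TU_k)^2\big)^{1/2}$ has Lipschitz constant at most
\[
\sum_l|u^Th_l|\le C\sqrt{\eps^{-1}\log n}.
\]
Here we used Cauchy--Schwarz for the first $C\eps^{-1}\log n$ terms and \eqref{powers} for the rest. Its second moment is $m(1-O(1/n))$, since $k-s\ge m$ and $\eps m\ge n^c$. By Gaussian concentration, it is within $C\eps^{-1/2}\log n$ of $\sqrt m$ with probability at least $1-n^{-p-1}$.

Apply this to the vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a\ne b$. With high probability, for all batches and all $0\le i\le K$,
\begin{equation}
\label{gram}
\Big\|\frac1m\sum_{k\in I_i}U_kU_k^T-\bm I\Big\|\le C\tau^{3/2}\log n=o(\tau).
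\end{equation}

Suppose that \eqref{gram} holds and $I$ is quiet. For $k\ge s+m$, the first term of \eqref{decomp} has norm at most $1/n$. Since $\sum_l\|h_l\|^2=d$, Minkowski's inequality bounds the root mean square of the last term over any segment by
\[
\Omega_I=\sqrt{d/m}\;T\sum_{j\in I}\|\theta_j-\theta_s\|.
\]
If $\Omega_I\le\tau/10$, the singular values of the matrix with columns $(m\bm\Gamma)^{-1/2}\Phi_k$, $k\in I_i$, are within $\tau/9$ of one. Then
\[
(1-\tau/4)m\bm\Gamma\preceq\bm G_i\preceq(1+\tau/4)m\bm\Gamma,\qquad0\le i\le K,
\]
and the batch is accepted.

A batch consists of at most $C\tau^{-3}$ blocks, and it is quiet if they all are. Hence, with high probability,
\[
f\le C\tau^{-3}F+10\tau^{-1}\ave_{\rm batches}\Omega_I.
\]
By (V), $\Lp{\Omega_I}\le CTn^{-\beta}m^{1/2+\beta}\le C\kappa\tau^{-9/2}\log n$. By Lemma~\ref{lem:size}, $\Lp F\le C\kappa\log n$. Together these give $\Lp f\le C\kappa\tau^{-6}$.
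\end{proof}

\end{document}
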